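# A Sharp Converse Theorem for Isotropic Kernel Density Estimation on Symmetric Spaces of Non-Compact Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a symmetric space of non-compact type and dimension $d$, kernel density estimators reach $L_2$-risk of order $n^{-2\alpha/(2\alpha+d)}$ at densities of smoothness $\alpha$. We determine how far this rate can be improved at an individual density by an arbitrary square-integrable isotropic kernel, which may depend on both the density and the sample. If the spectral tail of the density has exact order $T^{-2\alpha}$, the risk is at least of order $(n\log^{\ell}n)^{-2\alpha/(2\alpha+v)}$. Here $v$ is the dimension of the smallest flag manifold of the isometry group, and $\ell$ is an explicit integer. For every $\alpha>0$, some density attains this bound with a kernel computed from the data alone. For positive definite $(m\times m)$-matrices of determinant one, $d=m(m+1)/2-1$ while $v=m-1$.

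## 1 Introduction

Covariance matrices, diffusion tensors and latent positions of network nodes all lie in curved spaces with no preferred coordinates. A natural way to smooth such data is to fix one isotropic kernel and carry it to each observation by an isometry. Asta [2] constructed this kernel density estimator (KDE) on every symmetric space $\mathbf X$ of non-compact type. She bounded its risk on a Sobolev ball of order $\alpha$ by a multiple of $n^{-2\alpha/(2\alpha+d)}$, where $d=\dim\mathbf X$, and later gave the matching minimax lower bound [3].

A minimax bound describes the worst density in the ball. It leaves open how much a well-chosen kernel can gain at other densities of the same smoothness. Equivalently, how much smoothness does fast convergence force?

The literature treats this question in other settings. For a fixed Euclidean kernel and prescribed bandwidths, the rate characterizes Besov smoothness [11]. Once the shape of the kernel is free, as in the work of Watson and Leadbetter [14], no converse survives on the line. The mechanism behind the parametric rate for band-limited densities [6, 10] also works for densities with no Sobolev smoothness (Example 1). Rigollet [13] and Dalelane [7] choose kernels on the line from the data and compete with the best kernel having a monotone Fourier transform. On compact manifolds, Klopp and Noskov [12] shrink entire Laplace eigenspaces and show that a single eigenspace of high multiplicity can determine the minimax rate.

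A symmetric space of non-compact type has continuous spectrum, so one might expect it to behave like the line. However, the power spectrum of every density on $\mathbf X$ extends holomorphically to a tube and therefore cannot have very narrow peaks. The cheapest place for a peak, measured by the variance needed to estimate it, is an edge of the Weyl chamber.

This paper turns that observation into a sharp bound. At a density of smoothness exactly $\alpha$, in the sense of Section 2.3, no square-integrable isotropic kernel converges faster than
$$(n\log^{\ell}n)^{-2\alpha/(2\alpha+v)}$$
[Theorem 1]. Some density attains this rate, including the logarithm [Theorem 2]. Thus the largest possible gain is one dimension in rank one, and it can be much larger in higher rank. A single data-driven kernel is asymptotically as good as the best kernel at every square-integrable density [Theorem 3]. The exponent $2\alpha/(2\alpha+v)$ is also the limit for arbitrary estimators, in the minimax sense, on Sobolev-type balls with temperate weights [Theorem 4]. We then exhibit a polynomial gain for truncated densities of positive definite matrices of determinant one and size at least three. The kernels that realize these gains, like the sinc kernel, may take negative values and need not be integrable.

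## 2 Preliminaries

We recall the optimal Euclidean kernel, the structure of symmetric spaces, and Helgason-Fourier analysis. We then state the results. Throughout, $\|\cdot\|$ is an $L_2$-norm, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.1 Kernel Density Estimation

Let $\phi$ be the characteristic function of a square-integrable density on $\mathbb R$. The risk of a KDE with kernel $K$ is
$$\frac1{2\pi}\int\Big(|1-\hat K|^2|\phi|^2+n^{-1}|\hat K|^2(1-|\phi|^2)\Big)\,dt .$$
Watson and Leadbetter [14] minimize this expression one frequency at a time. The minimum depends on the measure of the level sets of $|\phi|$ and not on their location.

**Example 1.** Let $g_j$ be the density with characteristic function $(1-2^j|t|)_+$. For $T_j\geq1$, set
$$f(x)=\sum_{j\geq1}2^{-j}g_j(x)(1+\cos T_jx).$$
The characteristic function of this density vanishes outside a set of finite measure. Taking $\hat K$ to be the indicator of that set gives risk $O(1/n)$. Yet if $T_j$ grows fast enough, $f$ lies in no Sobolev space of positive order.

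### 2.2 Symmetric spaces

Let $\mathbf X=\mathbf G/\mathbf H$, where $\mathbf G$ is a connected non-compact semisimple Lie group with finite center and $\mathbf H$ is a maximal compact subgroup. Write $o$ for the base point and $d=\dim\mathbf X$. Let $\mathfrak a$ be the Lie algebra of the Abelian Iwasawa factor, $r=\dim\mathfrak a$ the rank, and $W$ the Weyl group. We identify $\mathfrak a$ with its dual and with a subspace of the tangent space $T_o\mathbf X$.

Let $\Lambda_0^+$ be the set of indivisible positive restricted roots. For $\beta\in\Lambda_0^+$, let $d_\beta$ be the sum of the multiplicities of $\beta$ and $2\beta$, so that $d=r+\sum_\beta d_\beta$. Let $\rho$ be half the sum of the positive roots, counted with multiplicity. Let $\omega_1,\dots,\omega_r$ be the unit vectors along the edges of the positive Weyl chamber. Define
$$v_i=\sum_{\beta\in\Lambda_0^+:\ \langle\beta,\omega_i\rangle>0}d_\beta,\qquad \ell_i=r+2\,\#\{\beta\in\Lambda_0^+:\langle\beta,\omega_i\rangle=0\},$$
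$$v=\min_i v_i,\qquad \ell=\max\{\ell_i:v_i=v\}.$$

The orbit $\mathbf H\omega_i\subset T_o\mathbf X$ is a flag manifold of dimension $v_i$, and $v$ is the least dimension of any non-zero orbit. Note that $1\leq v\leq d-r$ and $\ell_i\leq2d$. From now on, $\omega$ denotes an edge vector $\omega_i$ with $v_i=v$ and $\ell_i=\ell$.

**Example 2.** In rank one, $v=d-1$ and $\ell=1$. In particular, $v=\ell=1$ for the Poincaré halfplane $\mathbb H_2$.

**Example 3.** Let $\mathbf P_m=\mathbb{SL}_m/\mathbb{SO}_m$ be the space of positive definite $(m\times m)$-matrices of determinant one. Then $v_i=i(m-i)$, and
$$d=\tfrac12m(m+1)-1,\qquad v=m-1,\qquad \ell=(m-1)^2.$$

### 2.3 Helgason-Fourier Analysis

Let $\mathbf B=\mathbf H/\mathbf M$ carry its invariant probability measure, where $\mathbf M$ is the centralizer of $\mathfrak a$ in $\mathbf H$. Let $A(x,b)\in\mathfrak a$ be the composite distance from $o$ to the horocycle through $x$ with normal $b$. It satisfies
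$$A(gx,gb)=A(x,b)+A(go,gb),\qquad g\in\mathbf G.\tag{1}$$
For $\lambda\in\mathfrak a$, let $e_\lambda(x)\in L_2(\mathbf B)$ be the function $b\mapsto e^{\langle\rho-i\lambda,A(x,b)\rangle}$. The *Helgason-Fourier transform* and the *power spectrum* of a function $u$ are
$$\mathcal Hu(\lambda)=\int_{\mathbf X}u(x)e_\lambda(x)\,dx,\qquad F_u(\lambda)=\|\mathcal Hu(\lambda)\|^2 .$$

We use the following standard facts; see [8, Ch. IV], [9, Ch. III] and [1].

**(H1)** Each $e_\lambda(x)$ is a unit vector. The spherical function $\varphi_\lambda(x,y)=\langle e_\lambda(x),e_\lambda(y)\rangle$ is $W$-invariant in $\lambda$ and extends to an entire function of $\lambda$. By the Helgason-Johnson theorem, $|\varphi_\lambda|\leq1$ when $\operatorname{Im}\lambda$ lies in the convex hull of $W\rho$. The interior of this hull contains a closed ball about $0$ of some radius $a>0$.

**(H2)** The Plancherel identity $\|u\|^2=\int_{\mathfrak a}F_u\,d\tau$ holds for an even, $W$-invariant measure $\tau$. By the Gindikin-Karpelevich formula,
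$$\frac{d\tau}{d\lambda}\asymp\prod_{\beta\in\Lambda_0^+}\langle\beta,\lambda\rangle^2\,(1+|\langle\beta,\lambda\rangle|)^{d_\beta-2}.$$
In particular, $\tau\{|\lambda|\leq T\}\asymp T^d$ for $T\geq1$. The transform turns $-\Delta$ into multiplication by $|\lambda|^2+|\rho|^2$.

**(H3)** The transform of an $\mathbf H$-invariant $K\in L_2(\mathbf X)$ is a scalar function $\hat K\in L_2(\tau)$. Every real, even, $W$-invariant function in $L_2(\tau)$ is the transform of a real such $K$. If it is also the Euclidean Fourier transform of a smooth function supported in the ball of radius $R$ in $\mathfrak a$, then $K$ is smooth and supported within distance $R$ of $o$ (the Paley-Wiener theorem).

We measure smoothness by the *spectral tail*
$$\mathcal E_f(T)=\int_{|\lambda|>T}F_f\,d\tau .$$
The Besov condition $\mathcal E_f(T)=O(T^{-2\alpha})$ holds on the Sobolev ball of order $\alpha$, and it implies Sobolev smoothness of every lower order. We say that $f$ has *smoothness exactly $\alpha$* if $\mathcal E_f(T)\asymp T^{-2\alpha}$ for $T\geq1$.

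The first lemma estimates the measure of a small ball $B(\mu,s)\subset\mathfrak a$. For $0<s\leq1$, put
$$V(\mu,s)=s^r\prod_{\beta\in\Lambda_0^+}(s+|\langle\beta,\mu\rangle|)^2\,(1+|\langle\beta,\mu\rangle|)^{d_\beta-2}.$$

**Lemma 1.** *With constants depending only on $\mathbf X$,*
$$\tau(B(\mu,s))\geq cV(\mu,s),\qquad\int(1+|\lambda-\mu|/s)^{-3d}\,d\tau(\lambda)\leq CV(\mu,s).\tag{2}$$
*For $|\mu|\geq1$ and $T\geq1$,*
$$V(\mu,s)\geq c\min_i|\mu|^{v_i}s^{\ell_i},\qquad V(T\omega,s)\asymp T^vs^\ell .\tag{3}$$
*Consequently,*
$$\tau(B(T\omega,t))\leq CT^vt^{3d}\qquad(T,t\geq1).\tag{4}$$

The second lemma says that a peak of the power spectrum cannot be cheap.

**Lemma 2.** *Let $u$ be complex-valued with $\|u\|_1\leq1$, and let $t\geq10$. If $F_u(\mu)\geq1/t$ and $|\mu|\geq(\log t)^{2d}$, then*
$$\tau\{F_u\geq1/(2t)\}\geq c\,|\mu|^v(\log t)^{-\ell},$$
*where $c$ depends only on $\mathbf X$.*

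### 2.4 $\mathbf G$-kernel density estimation

Here a *kernel* is any real $\mathbf H$-invariant function $K\in L_2(\mathbf X)$. For $x=go$, put $K_x(y)=K(g^{-1}y)$. By (1), $\mathcal HK_x(\lambda)=\hat K(\lambda)e_\lambda(x)$. Given an i.i.d. sample $X_1,\dots,X_n$ from a density $f\in L_2(\mathbf X)$, the KDE and the empirical characteristic function are
$$\hat f_K=\frac1n\sum_{j=1}^nK_{X_j},\qquad\hat\phi(\lambda)=\frac1n\sum_{j=1}^ne_\lambda(X_j).$$
Thus $\mathcal H\hat f_K=\hat K\hat\phi$. For non-random $K$,
$$\mathbb E\|\hat f_K-f\|^2=\int\Big(|1-\hat K|^2F_f+n^{-1}|\hat K|^2(1-F_f)\Big)\,d\tau.\tag{5}$$

**Example 4.** The estimator of [2] uses $\hat K_h(\lambda)=\hat K(h\lambda)$ for a fixed $K$ and a non-random bandwidth $h$. Suppose that $|\hat K|$ is bounded below near $0$ and tends to $0$ at infinity, as it does for the sinc and Gaussian kernels. The first term of (5) is then at least $\frac14\mathcal E_f(C/h)$. The second is at least $cn^{-1}h^{-d}$ for small $h$, because $F_f$ is $\tau$-integrable. Hence, at every density of smoothness exactly $\alpha$, every choice of $h$ has risk at least $cn^{-2\alpha/(2\alpha+d)}$.

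To cover every way of selecting a kernel, we study
$$R_n(f)=\mathbb E\inf_K\|\hat f_K-f\|^2 .$$
Because the infimum is inside the expectation, the kernel may depend on both $f$ and the sample.

We also define one explicit data-driven kernel $K^*$ by
$$\hat K^*(\lambda)=\Big(1-\frac{1+\varepsilon(\lambda)}{n\|\hat\phi(\lambda)\|^2}\Big)_+\mathbf 1\{|\lambda|\leq n^2\},\qquad\varepsilon(\lambda)=\frac1{\log(e^6+|\lambda|)}.\tag{6}$$
This adapts the penalized Stein rule of [5, 13]. No grouping of frequencies into blocks is needed, because each frequency already carries a vector in $L_2(\mathbf B)$.

### 2.5 Main theorems

All proofs are in Section 4. The upper bound in the first theorem is the usual bias-variance bound for the sinc kernel. The lower bound is its converse.

**Theorem 1.** *There are $c,C>0$, depending only on $\mathbf X$, with the following property. For every density $f\in L_2(\mathbf X)$, all $n\geq n_0(f)$ and all $T\geq(\log n)^{2d}$,*
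$$c\min\Big\{\mathcal E_f(T),\ \frac{T^v}{n\log^\ell n}\Big\}\ \leq\ R_n(f)\ \leq\ \mathcal E_f(T)+C\frac{T^d}{n}.$$

For $\alpha>0$, write $\psi_n=(n\log^\ell n)^{-2\alpha/(2\alpha+v)}$.

**Corollary 1.** *Let $f\in L_2(\mathbf X)$ be a density. If $f$ has smoothness exactly $\alpha$, then $R_n(f)\geq c\psi_n$ for all large $n$. If $R_n(f)=O(\psi_n)$, then $\mathcal E_f(T)=O(T^{-2\alpha})$.*

Neither $v$ nor $\ell$ can be improved.

**Theorem 2.** *For every $\alpha>0$ there is a positive, bounded, continuous density $f$ of smoothness exactly $\alpha$ with $R_n(f)\asymp\psi_n$.*

The gain requires no knowledge of $f$.

**Theorem 3.** *For every density $f\in L_2(\mathbf X)$, the three quantities*
$$\mathbb E\|\hat f_{K^*}-f\|^2,\qquad R_n(f),\qquad I_n(f):=\int\frac{F_f}{1+nF_f}\,d\tau$$
*have ratios tending to $1$ as $n\to\infty$.*

Finally, we consider arbitrary estimators. A *temperate weight*, following Hörmander's terminology, is a continuous, even, $W$-invariant function $w:\mathfrak a\to[1,\infty)$ with $w(\lambda+\eta)\leq C(1+|\eta|)^Cw(\lambda)$. Let $\mathcal M_n(w,Q)$ be the minimax $L_2$-risk, over all estimators, on the class of densities $f\in L_2(\mathbf X)$ with $\int wF_f\,d\tau\leq Q$. The Sobolev balls of [2] correspond to $w\asymp(1+|\lambda|)^{2\alpha}$.

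**Theorem 4.** *Let $\alpha,Q>0$. If a temperate weight satisfies $\liminf_{|\lambda|\to\infty}w(\lambda)|\lambda|^{-2\alpha}<\infty$, then*
$$\limsup_{n\to\infty}\ n^{2\alpha/(2\alpha+v)}\mathcal M_n(w,Q)>0 .$$
*There is such a weight with $w(\lambda)\geq|\lambda|^{2\alpha}$ and $\mathcal M_n(w,Q)\asymp n^{-2\alpha/(2\alpha+v)}$. For that weight a KDE attains the rate.*

## 3 Implementation

The rule (6) uses only the relative positions of pairs of observations. By (H1) and Fourier inversion,
$$n\|\hat\phi(\lambda)\|^2=\frac1n\sum_{j,k}\varphi_\lambda(X_j,X_k),\qquad\hat f_{K^*}(x)=\frac1n\sum_j\int\hat K^*(\lambda)\varphi_\lambda(X_j,x)\,d\tau(\lambda).$$
On $\mathbb H_2$, one has $\varphi_\lambda(x,y)=P_{-1/2+i\lambda}(\cosh\operatorname{dist}(x,y))$, where $P$ is the Legendre function, and $d\tau=(4\pi)^{-1}\lambda\tanh(\pi\lambda)\,d\lambda$.

The density in Theorem 2 has a lacunary spectrum. In higher rank, a polynomial gain already occurs when a smooth density is truncated along a suitable horosphere.

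**Proposition 1.** *Fix $b\in\mathbf B$ and let $\zeta(x)=\langle\omega,A(x,b)\rangle$. Let $f=g\,\mathbf 1\{\zeta\geq t_0\}$ be a density, where $g\geq0$ is smooth, compactly supported and not identically zero on $\{\zeta=t_0\}$. Then $f$ has smoothness exactly $1/2$, and*
$$\mathbb E\|\hat f_{K^*}-f\|^2\leq n^{-1/(v+2)+o(1)}.$$

On $\mathbf P_m$, take $\omega=\omega_{m-1}$. Then $\zeta(x)$ is a negative multiple of $\log(y^\top xy)$, where $y$ is a unit vector determined by $b$. The truncation therefore keeps those covariance matrices whose variance in the direction $y$ is below a threshold.

By Example 4, tuning a non-random bandwidth gives at best $n^{-2/(m(m+1))}$ for such a density. The rule (6) gives at most $n^{-1/(m+1)+o(1)}$, without knowing $y$ or the threshold. The exponents are $1/6$ and $1/4$ for $m=3$, and $1/55$ and $1/11$ for $m=10$.

## 4 Proofs

We prove the two lemmas first. We then prove Theorem 3, which reduces Theorems 1 and 2 to estimates of $I_n(f)$.

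**Proof of Lemma 1:** Remove from $B(\mu,s)$ the slabs $|\langle\beta,\lambda\rangle|\leq\delta s$. For a small $\delta$ depending only on $\mathbf X$, at least half of the Lebesgue volume remains. On the remainder,
$$|\langle\beta,\lambda\rangle|\asymp s+|\langle\beta,\mu\rangle|,\qquad1+|\langle\beta,\lambda\rangle|\asymp1+|\langle\beta,\mu\rangle|.$$
So (H2) gives the first bound in (2). Since $2+|d_\beta-2|\leq3d_\beta$, the density of $\tau$ at $\mu+s\eta$ is at most $C(1+|\eta|)^{3(d-r)}s^{-r}V(\mu,s)$. Integrating over $\eta$ gives the second bound.

For (3), we may assume by $W$-invariance that $\mu=\sum c_i\omega_i$ with all $c_i\geq0$. Choose $i$ with $c_i\geq|\mu|/r$. Each root with $\langle\beta,\omega_i\rangle>0$ contributes a factor of order $|\mu|^{d_\beta}$ to $V(\mu,s)$. Every other root contributes at least $s^2$, because $(s+y)^2/(1+y)\geq s^2$ for $y\geq0$. When $\mu=T\omega_i$, each of these other roots contributes exactly $s^2$. This proves (3), and (4) follows from (2) and (3) with $s=1$. ∎

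**Proof of Lemma 2:** Write $F=F_u$ and $L=\log t\geq2$. By (H1),
$$F(\lambda)=\iint u(x)\overline{u(y)}\varphi_\lambda(x,y)\,dx\,dy$$
extends holomorphically to a neighborhood of $\{|\operatorname{Im}\lambda|\leq a\}$, with $|F|\leq1$ there.

Let $\mu'$ maximize $F(\lambda)e^{-|\lambda-\mu|}$ over real $\lambda$, and put $M=F(\mu')$. Comparison with $\lambda=\mu$ gives $M\geq1/t$ and $|\mu'-\mu|\leq L\leq|\mu|/2$. Maximality also gives $F(\lambda)\leq Me^{|\lambda-\mu'|}$ for all real $\lambda$.

For a real unit vector $\eta$, consider $h(z)=F(\mu'+z\eta)e^{-z^2}$. On the real axis, $|h|\leq e^{1/4}M$. On the lines $\operatorname{Im}z=\pm a$, we have $|h|\leq e^{a^2}\leq e^{a^2}tM$. The three-lines theorem yields
$$|h(z)|\leq CM\,t^{|\operatorname{Im}z|/a}\qquad(|\operatorname{Im}z|\leq a).$$
Thus $|h|\leq CM$ on the disc $|z|\leq a/L$. Since $h(0)=M$, Cauchy's estimate gives $h(z)\geq M/2$ for real $|z|\leq c/L$.

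As $\eta$ was arbitrary, $F\geq1/(2t)$ on $B(\mu',c/L)$. By Lemma 1, this ball has measure at least $c\min_i|\mu|^{v_i}L^{-\ell_i}$. If $v_i=v$, then $\ell_i\leq\ell$. If $v_i>v$, then $|\mu|^{v_i-v}\geq L^{2d}\geq L^{\ell_i}$. In both cases $|\mu|^{v_i}L^{-\ell_i}\geq|\mu|^vL^{-\ell}$. ∎

**Proof of Theorem 3:** Write $F=F_f$. This function is real-analytic and not identically zero, so it is positive almost everywhere. By monotone convergence,
$$nI_n(f)\to\tau(\mathfrak a)=\infty.\tag{7}$$
Contributions of order $1/n$ to the risk are therefore negligible.

*Step 1: the noise is small in each direction.* There is $T_0\geq1$ such that every $u$ with $|u|\leq f$ satisfies
$$F_u(\lambda)\leq|\lambda|^{-3/4}\qquad(|\lambda|\geq T_0).\tag{8}$$
Indeed, if (8) fails at a large $\lambda$, then Lemma 2 with $t=|\lambda|^{3/4}$ gives $\|f\|^2\geq\|u\|^2\geq c|\lambda|^{1/4}(\log|\lambda|)^{-\ell}$. This bounds $|\lambda|$.

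At each frequency $\lambda$, put
$$Z_j=e_\lambda(X_j)-\mathcal Hf(\lambda),\qquad\xi=n^{-1/2}\sum_jZ_j,\qquad\vartheta=\sqrt n\,\mathcal Hf(\lambda),$$
and let $Y=\vartheta+\xi$ and $s=\|\vartheta\|^2=nF(\lambda)$. Then $\|Z_j\|\leq2$, $\mathbb E\|\xi\|^2=\mathbb E\|Z_1\|^2\leq1$, and
$$n\|\hat f_K-f\|^2=\int\|\hat KY-\vartheta\|^2\,d\tau,\qquad nI_n(f)=\int\frac s{1+s}\,d\tau .$$

Let $|\lambda|\geq T_0$ and $\sigma^2=|\lambda|^{-3/8}$. For a unit vector $y\in L_2(\mathbf B)$, apply (8) to $u(x)=f(x)\overline{\langle e_\lambda(x),y\rangle}$. This gives
$$\mathbb E|\langle Z_1,y\rangle|^2\leq\mathbb E|\langle e_\lambda(X_1),y\rangle|^2=\langle\mathcal Hu(\lambda),y\rangle\leq\sigma^2.\tag{9}$$
Also, $\big|\|Z_j\|^2-1\big|\leq3\sqrt F\leq3\sigma^2$. The variables $\operatorname{Re}\langle Z_j,Z_k\rangle$, $j<k$, are centered and uncorrelated, with variance at most $\sigma^2$ by (9). Expanding $\|\xi\|^2$, we obtain
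$$\mathbb E(\|\xi\|^2-1)^2\leq C\sigma^2.\tag{10}$$

Let $\varepsilon=\varepsilon(\lambda)\leq1/6$ and define
$$\mathcal A=\Big\{\big|\|\xi\|^2-1\big|\leq\varepsilon,\ \ |\langle\xi,\vartheta\rangle|\leq\varepsilon\sqrt s\Big\}.$$
By (9), (10) and Chebyshev's inequality, $\mathbb P(\mathcal A^c)\leq C\sigma^2\varepsilon^{-2}$. On $\mathcal A$, expanding $zY-\vartheta=z\xi-(1-z)\vartheta$ shows that, for all $z\in\mathbb C$,
$$(1-2\varepsilon)D(z)\leq\|zY-\vartheta\|^2\leq(1+2\varepsilon)D(z),\tag{11}$$
where
$$D(z)=|1-z|^2s+|z|^2=\frac s{1+s}+(1+s)\Big|z-\frac s{1+s}\Big|^2 .$$

*Step 2: the lower bound.* Since (11) holds simultaneously for all $z$,
$$nR_n(f)\geq\int_{|\lambda|\geq T_0}(1-2\varepsilon)\,\mathbb P(\mathcal A)\,\frac s{1+s}\,d\tau .$$
The factor $(1-2\varepsilon)\mathbb P(\mathcal A)$ tends to $1$ as $|\lambda|\to\infty$, uniformly in $n$. By (7), $\liminf R_n(f)/I_n(f)\geq1$.

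*Step 3: the upper bound.* Let $n^2\geq T_0$ and $\mathcal L=\|\hat K^*Y-\vartheta\|^2$. For $|\lambda|>n^2$, (8) gives $s\leq n^{-1/2}$, and so
$$\mathcal L=s\leq(1+n^{-1/2})\frac s{1+s}.$$
For $|\lambda|\leq n^2$, we have $\|(1-\hat K^*)Y\|\leq\sqrt{1+\varepsilon}$. Hence $\mathcal L\leq(\|\xi\|+2)^2$ and $\mathbb E\mathcal L\leq9$.

Now let $T_0\leq|\lambda|\leq n^2$, and put $\mathcal B=\{\|\xi\|\leq1+\varepsilon/5\}$. We bound $\mathcal L$ on $\mathcal A$, on $\mathcal B\setminus\mathcal A$, and on $\mathcal B^c$.

Write $\hat K^*=p/(1+p)$ with $p=(\|Y\|^2/(1+\varepsilon)-1)_+$. On $\mathcal A$, we have $\big|\|Y\|^2-1-s\big|\leq\varepsilon+2\varepsilon\sqrt s$, so
$$s-3\varepsilon(1+s)\leq p\leq s+2\varepsilon\sqrt s .$$
The ratio $|p-s|/(1+p)$ is therefore at most $2\varepsilon\sqrt s$ if $p\geq s$, and at most $\min(s,6\varepsilon)$ if $p<s$. In both cases its square is at most $6\varepsilon s$. By (11), on $\mathcal A$,
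$$\mathcal L\leq\frac{1+2\varepsilon}{1+s}\Big(s+\Big(\frac{p-s}{1+p}\Big)^2\Big)\leq(1+2\varepsilon)(1+6\varepsilon)\frac s{1+s}.$$

On $\mathcal B$, if $\sqrt s\leq\varepsilon/5$, then $\|Y\|^2\leq1+\varepsilon$ and $\mathcal L=s$. Otherwise we use $\mathcal L\leq16$. In both cases $\mathcal L\leq C\varepsilon^{-2}s/(1+s)$, and so
$$\mathbb E[\mathcal L;\mathcal B\setminus\mathcal A]\leq C\sigma^2\varepsilon^{-4}\frac s{1+s}.$$

For $\mathcal B^c$, we use Bousquet's inequality [4]. For $S=\|\sum_jZ_j\|$, where the $Z_j$ are centered, i.i.d., bounded in norm by $2$ and satisfy (9), it states that
$$\mathbb P(S\geq\mathbb ES+x)\leq\exp\Big(-\frac{x^2}{2n\sigma^2+8\,\mathbb ES+4x/3}\Big).$$
Take $x=\varepsilon\sqrt n/5$, and use $\mathbb ES\leq\sqrt n$ and $n^{-1/2}\leq|\lambda|^{-1/4}$. Then $\mathbb P(\mathcal B^c)\leq\exp(-c\varepsilon^2|\lambda|^{1/4})$. By (10) and the Cauchy-Schwarz inequality,
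$$\mathbb E[\mathcal L;\mathcal B^c]\leq C\exp(-c\varepsilon^2|\lambda|^{1/4}),$$
which is $\tau$-integrable.

Both $\varepsilon$ and $\sigma^2\varepsilon^{-4}$ tend to $0$ as $|\lambda|\to\infty$. Hence, for every $\delta>0$ and all large $n$,
$$n\,\mathbb E\|\hat f_{K^*}-f\|^2\leq(1+\delta)\,nI_n(f)+C_\delta .$$
The left side is at least $nR_n(f)$, so (7) and Step 2 complete the proof. ∎

**Proof of Theorem 1:** The upper bound follows from (5) with $\hat K=\mathbf 1\{|\lambda|\leq T\}$. For the lower bound, Theorem 3 gives $R_n(f)\geq I_n(f)/2$ for large $n$.

If $F_f<1/n$ throughout $\{|\lambda|>T\}$, then $I_n(f)\geq\mathcal E_f(T)/2$. Otherwise Lemma 2 applies with $t=n$, and
$$I_n(f)\geq\frac1{3n}\,\tau\{F_f\geq1/(2n)\}\geq\frac{cT^v}{n\log^\ell n}.\qquad∎$$

**Proof of the Corollary:** Apply Theorem 1 with $T=T_n=M(n\log^\ell n)^{1/(2\alpha+v)}$, for a constant $M\geq1$. For large $n$,
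$$R_n(f)\geq c\min\{\mathcal E_f(T_n),\,M^v\psi_n\}.$$
Taking $M=1$ gives the first claim. If $R_n(f)=O(\psi_n)$, choose $M$ so large that $cM^v\psi_n>R_n(f)$ for all large $n$. Then $\mathcal E_f(T_n)=O(T_n^{-2\alpha})$. The second claim follows because $\mathcal E_f$ is monotone and $T_{n+1}/T_n\to1$. ∎

Theorems 2 and 4 need perturbations with a concentrated spectrum and a small supremum. We obtain them by randomization.

**Lemma 3.** *Let $T=|\mu|$ be sufficiently large, $1\leq R\leq\log T$, and $V=V(\mu,1/R)$. There is a random real smooth function $u$, with integral zero and support within distance $R+1$ of $o$, such that:*

*(a) $\mathbb EF_u(\lambda)\leq C_NV^{-1}\big(1+R\operatorname{dist}(\lambda,\pm W\mu)\big)^{-N}$ for every $N$;*

*(b) $\mathbb P(\|u-h\|\leq c)\leq e^{-cV}$ for every real $h\in L_2(\mathbf X)$;*

*(c) $\mathbb P(\|u\|_\infty>\log T)\leq1/10$.*

*The constants do not depend on $\mu$ or $R$.*

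**Proof of Lemma 3:** By (3), $V\to\infty$ as $T\to\infty$, uniformly in $R$. Let $\Psi\geq0$ be the Euclidean Fourier transform of a smooth radial function supported in the unit ball of $\mathfrak a$, with $\Psi(0)>0$. By (H3),
$$\hat\kappa(\lambda)=\sum_{\mu'\in\pm W\mu}\Psi(R(\lambda-\mu'))$$
defines a smooth kernel $\kappa$ supported within distance $R$ of $o$. By (2), $\|\kappa\|^2\asymp V$.

Let $U$ be the unit ball about $o$, and define $J\chi=\int_U\chi(y)\kappa_y\,dy$ for real $\chi\in L_2(U)$. Since $\mathcal HJ\chi=\hat\kappa\,\mathcal H\chi$, the operator norm of $J$ is at most $C$. Its squared Hilbert-Schmidt norm is $\operatorname{vol}(U)\|\kappa\|^2\asymp V$. Hence there are finitely many orthonormal $\chi_j$, each orthogonal to the constants, with $\sum_j\|J\chi_j\|^2\geq cV$. Set
$$u=V^{-1/2}\sum_j\gamma_jJ\chi_j,$$
where the $\gamma_j$ are independent standard normal variables. This function is smooth and has the stated support and integral.

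Bessel's inequality gives $\sum_jF_{\chi_j}(\lambda)\leq\int_U\|e_\lambda(y)\|^2\,dy=\operatorname{vol}(U)$. Since $\Psi$ decreases rapidly, (a) follows.

The norm $\|u\|$ is a $CV^{-1/2}$-Lipschitz function of $(\gamma_j)$, and $\mathbb E\|u\|^2\geq c$. Gaussian concentration gives (b) for $h=0$. Anderson's inequality extends it to every $h$.

For (c), Bessel's inequality gives $\mathbb Eu(x)^2\leq\|\kappa\|^2/V\leq C$ for every $x$. By Sobolev embedding and homogeneity, $\|\nabla u\|_\infty\leq C\|(1-\Delta)^du\|$. By (a) and (2), the right side has second moment at most $CT^{4d}$. Thus $u$ is $T^{2d+1}$-Lipschitz with probability $1-O(T^{-2})$. Since $R\leq\log T$, the ball of radius $R+1$ has a $T^{-2d-1}$-net with at most $T^C$ points. The probability that $|u|$ exceeds $\log T-1$ somewhere on this net is at most $T^Ce^{-c\log^2T}$, which tends to $0$. ∎

**Proof of Theorem 2:** Choose $\theta>0$ so that $e^{-\theta\operatorname{dist}(o,\cdot)}$ is integrable. Convolve this function with a smooth, compactly supported, non-negative kernel, and normalize to obtain a density $f_0$. Then $f_0$ is bounded and continuous, $f_0\geq ce^{-\theta\operatorname{dist}(o,\cdot)}$, and $F_{f_0}$ decreases faster than every power.

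Put $\delta=\min\{1,\alpha/(2\theta)\}$ and $q=v/(2v+4\alpha)$. For a large constant $\Gamma$, let
$$T_j=\Gamma^j,\qquad V_j=V\big(T_j\omega,\,1/(\delta\log T_j)\big)\asymp T_j^v(\log T_j)^{-\ell}\qquad(j\geq1).$$
Apply Lemma 3 with $\mu=T_j\omega$ and $R=\delta\log T_j$. Using (2), Jensen's inequality $\mathbb EF_u^q\leq(\mathbb EF_u)^q$, and Markov's inequality, we can select a realization $u_j$ with
$$\|u_j\|\geq c,\qquad\|u_j\|_\infty\leq\log T_j,\qquad\int F_{u_j}^q\,d\tau\leq CV_j^{1-q},\tag{12}$$
$$\int\big(1+\big||\lambda|-T_j\big|\big)^{4\alpha}F_{u_j}\,d\tau\leq C.\tag{13}$$
These constants do not depend on $j$ or $\Gamma$. Define
$$f=f_0+\sum_{j\geq1}T_j^{-\alpha}u_j .$$

*The function $f$ is a density.* On the support of $u_j$, we have $f_0\geq cT_j^{-\alpha/2}$. Therefore, for large $\Gamma$,
$$\sum_jT_j^{-\alpha}|u_j|\leq Cf_0\sum_jT_j^{-\alpha/2}\log T_j\leq f_0/2 .$$
The series converges uniformly, and each $u_j$ has integral zero. So $f$ is a positive, bounded, continuous density.

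*Its smoothness is exactly $\alpha$.* For fixed $T$, the map $u\mapsto\mathcal E_u(T)^{1/2}$ is a seminorm. By (13), the terms with $T_j\geq T/2$ contribute at most $CT^{-\alpha}$ to $\mathcal E_f(T)^{1/2}$. The remaining terms and $f_0$ contribute $O(T^{-2\alpha})$. Hence $\mathcal E_f(T)\leq CT^{-2\alpha}$.

At $T=T_j/2$, the $j$-th term has seminorm at least $T_j^{-\alpha}(c-CT_j^{-2\alpha})$. The later terms together have seminorm at most $C\Gamma^{-\alpha}T_j^{-\alpha}$. The earlier terms and $f_0$ contribute $O(T_j^{-2\alpha})$. For large $\Gamma$, it follows that $\mathcal E_f(T_j/2)\geq cT_j^{-2\alpha}$. Monotonicity extends this lower bound to all $T\geq1$.

*Its risk has order $\psi_n$.* The functional $N(u)=\big(\int\min(F_u,1/n)\,d\tau\big)^{1/2}$ is subadditive and at most $\|u\|$, and $I_n(f)\leq N(f)^2$. Since $\min(F,1/n)\leq F^qn^{q-1}$, the bounds (12) and (13) give
$$N(T_j^{-\alpha}u_j)^2\leq C\min\big\{T_j^{-2\alpha},\ T_j^{-2\alpha q}(V_j/n)^{1-q}\big\}.$$
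By the choice of $q$, the second expression has order $n^{q-1}T_j^{v/2}(\log T_j)^{-\ell(1-q)}$.

Both expressions have order $\psi_n$ when $T_j$ is replaced by $T_*=(n\log^\ell n)^{1/(2\alpha+v)}$. Use the first for $T_j>T_*$ and the second for $T_j\leq T_*$. Summing the two essentially geometric series gives $\sum_jN(T_j^{-\alpha}u_j)\leq C\psi_n^{1/2}$. Finally, $N(f_0)^2\leq Cn^{q-1}=o(\psi_n)$.

Thus $I_n(f)\leq C\psi_n$. Theorem 3 and Corollary 1 now give $R_n(f)\asymp\psi_n$. ∎

**Proof of Theorem 4:** Start with a smooth, compactly supported density that is positive on the closed ball of radius $2$ about $o$. Let $f_0$ be the average of this density and $L-1$ of its translates, all with disjoint supports. Since $w$ grows polynomially, for some integer $k$ we have
$$\int wF_{f_0}\,d\tau\leq C\|(1-\Delta)^kf_0\|^2=O(1/L).$$
Fix $L$ so that the left side is at most $Q/4$.

By hypothesis, there are $\mu$ with $T=|\mu|$ arbitrarily large and $w(\mu)\leq CT^{2\alpha}$. Apply Lemma 3 with $R=1$, so that $V\geq cT^v$ by (3). By (a), (c), (2) and temperateness, with probability at least $1/2$,
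$$\|u\|\leq C,\qquad\int wF_u\,d\tau\leq CT^{2\alpha},\qquad\|u\|_\infty\leq\log T.$$
By (b), a maximal $c$-separated set of such realizations has at least $\frac12e^{cV}$ elements.

For a small fixed $\eta>0$ and large $T$, the corresponding functions $f_0+\eta T^{-\alpha}u$ are densities in the class. They are $c\eta T^{-\alpha}$-separated in $L_2$. If $n\leq T^{2\alpha+v}$, the Kullback-Leibler divergence of each $n$-fold product from that of $f_0$ is at most
$$n\eta^2T^{-2\alpha}\int u^2/f_0\leq C\eta^2V.$$
For small $\eta$, Fano's inequality gives
$$\mathcal M_n(w,Q)\geq cT^{-2\alpha}\qquad\text{whenever }n\leq T^{2\alpha+v}.\tag{14}$$
Taking $n=\lfloor T^{2\alpha+v}\rfloor$ proves the first claim.

For the second claim, let $\mathcal S=\bigcup_{j\geq0}\pm2^jW\omega$ and
$$w(\lambda)=\min_{\mu\in\mathcal S}|\mu|^{2\alpha}(1+|\lambda-\mu|)^{12\alpha d}.$$
This is a temperate weight with $w(\lambda)\geq|\lambda|^{2\alpha}$, and equality holds on $\mathcal S$. Applying (14) with $T=2^j$ gives $\mathcal M_n(w,Q)\geq cn^{-2\alpha/(2\alpha+v)}$ for all large $n$.

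The set $\Omega=\{w\leq T^{2\alpha}\}$ is covered by the balls $B(\mu,(T/|\mu|)^{1/(6d)})$ with $\mu\in\mathcal S$ and $|\mu|\leq T$. By (4),
$$\tau(\Omega)\leq C\sum_{2^j\leq T}2^{jv}(T/2^j)^{1/2}\leq CT^v .$$
By (5), the kernel with $\hat K=\mathbf 1_\Omega$ has risk at most $QT^{-2\alpha}+CT^v/n$ throughout the class. Take $T=n^{1/(2\alpha+v)}$. ∎

**Proof of Proposition 1:** We first show that, for all real $t$ and every $N$,
$$F_{ge^{it\zeta}}(\lambda)\leq C_N\big(1+\operatorname{dist}(\lambda,tW\omega)\big)^{-N}.\tag{15}$$
Since $F_u$ is $W$-invariant and $F_{\bar u}(\lambda)=F_u(-\lambda)$, we may assume that $t\geq0$ and that $\lambda$ lies in the closed positive chamber. Put $\mu=t\omega$. The value of $\mathcal H(ge^{it\zeta})(\lambda)$ at $b'\in\mathbf B$ is
$$\int g(x)e^{\langle\rho,A(x,b')\rangle}e^{i\Phi(x)}\,dx,\qquad\Phi(x)=\langle\mu,A(x,b)\rangle-\langle\lambda,A(x,b')\rangle .$$
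We claim that, at every point and for all $j\geq1$,
$$|\nabla\Phi|\geq|\mu-\lambda|,\qquad|\nabla^j\Phi|\leq C_j|\nabla\Phi|.\tag{16}$$

By (1), it suffices to check (16) at $o$, with $b'=\mathbf M$ and $b=k\mathbf M$ for arbitrary $k\in\mathbf H$. There $\nabla\Phi=k\mu-\lambda$. Kostant's linear convexity theorem [8, Ch. IV] gives $\langle k\mu,\lambda\rangle\leq\langle\mu,\lambda\rangle$ for $\mu,\lambda$ in the closed positive chamber. This proves the first inequality.

For the second, write
$$\Phi(x)=t\langle\omega,A(x,k\mathbf M)-A(x,\mathbf M)\rangle+\langle\mu-\lambda,A(x,\mathbf M)\rangle .$$
The function $-\langle\omega,A(\cdot,k\mathbf M)\rangle$ is the Busemann function of the ray with initial vector $k\omega$. It therefore depends on $k$ only through the point $k\omega$ of the compact manifold $\mathbf H\omega$, and it does so smoothly. Hence
$$|\nabla^j\Phi(o)|\leq C_j\big(|k\mu-\mu|+|\mu-\lambda|\big)\leq3C_j|k\mu-\lambda|,$$
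which proves (16).

By (16), the vector field $\nabla\Phi/|\nabla\Phi|^2$ and each of its derivatives are $O(|\mu-\lambda|^{-1})$. Repeated integration by parts along this field gives rapid decay in $|\mu-\lambda|$, uniformly in $b'$. This proves (15).

Now write $f=g\,\chi(\zeta)$, where $\chi$ is the indicator of a bounded interval. Let $\chi_T$ be the part of $\chi$ with Euclidean frequencies in $[-T,T]$. Since $|\nabla\zeta|=1$, the coarea formula gives
$$\|f-g\chi_T(\zeta)\|^2\leq C\|\chi-\chi_T\|_{L_2(\mathbb R)}^2\leq C/T.$$
Fix $0<\delta<1$, and let $\Omega$ be the $T^\delta$-neighborhood of the union of segments $[-T,T]\,W\omega$. The function $g\chi_T(\zeta)$ is an integral of the functions $ge^{it\zeta}$ over $|t|\leq T$, with bounded coefficients. By (15) with $N$ large, its power spectrum has integral $O(1/T)$ over $\Omega^c$. Hence
$$\int_{\Omega^c}F_f\,d\tau\leq C/T.\tag{17}$$

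Covering $\Omega$ by $O(T)$ balls of radius $2T^\delta$ and using (4) gives $\tau(\Omega)\leq CT^{1+v+3d\delta}$. Therefore
$$I_n(f)\leq C/T+CT^{1+v+3d\delta}/n .$$
Take $T=n^{1/(v+2)}$ and apply Theorem 3. Since $\delta$ is arbitrary, the risk bound follows.

It remains to identify the smoothness. As $\Omega\subset\{|\lambda|\leq2T\}$, (17) gives $\mathcal E_f(T)\leq C/T$. Summing over dyadic shells shows that the part $f_T$ of $f$ with frequencies $|\lambda|\leq T$ satisfies $\|\nabla f_T\|^2\leq CT$.

Choose a point of $\{\zeta=t_0\}$ where $g>0$. Let $\Theta_t$ be the flow of a smooth, compactly supported vector field that equals $\nabla\zeta$ near this point. Because $f$ jumps there, for small $t>0$,
$$c\sqrt t\leq\|f\circ\Theta_t-f\|\leq Ct\|\nabla f_T\|+C\|f-f_T\|\leq Ct\sqrt T+C\,\mathcal E_f(T)^{1/2}.$$
Taking $t$ to be a sufficiently small multiple of $1/T$ gives $\mathcal E_f(T)\geq c/T$. ∎

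## 5 Conclusion

On the line, a well-chosen kernel can reach the parametric rate at a density with no Sobolev smoothness. On a symmetric space of non-compact type, fast convergence with isotropic kernels forces smoothness. Choosing the shape of the kernel can replace $\dim\mathbf X$ in the rate of [2] by the dimension of the smallest flag manifold, together with an exact logarithmic gain, and it can do no more. Whatever gain is available at a given square-integrable density can be obtained from the data.

The bound at an individual density concerns isotropic kernels only, and it uses the absence of a Euclidean factor. In particular, it covers positive definite matrices of fixed determinant but not the full cone. The sharp constant in Corollary 1, a lower bound matching Proposition 1, and the numerical performance of the rule (6) remain open.

## References

[1] J.-Ph. Anker and L. Ji. Heat kernel and Green function estimates on noncompact symmetric spaces. *Geom. Funct. Anal.* 9, 1999.

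[2] D. M. Asta. Kernel density estimation on symmetric spaces of non-compact type. *J. Multivariate Anal.* 181:104676, 2021. arXiv:1411.4040.

[3] D. M. Asta. Lower bounds for kernel density estimation on symmetric spaces. arXiv:2403.10480, 2024.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 2002.

[5] L. Cavalier and A. B. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10, 2001.

[6] J. E. Chacón, J. Montanero and A. G. Nogales. A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.* 19, 2007.

[7] C. Dalelane. Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382, 2005.

[8] S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

[9] S. Helgason. *Geometric Analysis on Symmetric Spaces*. American Mathematical Society, 1994.

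[10] I. A. Ibragimov and R. Z. Khas'minskii. Estimation of distribution density belonging to a class of entire functions. *Theory Probab. Appl.* 27, 1982.

[11] G. Kerkyacharian and D. Picard. Density estimation by kernel and wavelets methods: optimality of Besov spaces. *Statist. Probab. Lett.* 18, 1993.

[12] O. Klopp and F. Noskov. Density estimation on compact manifolds under intrinsic spectral block variation. arXiv:2608.12637, 2026.

[13] P. Rigollet. Adaptive density estimation using the blockwise Stein method. *Bernoulli* 12, 2006.

[14] G. S. Watson and M. R. Leadbetter. On the estimation of the probability density, I. *Ann. Math. Statist.* 34, 1963.
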